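# The Optimal Sample Complexity of Verifying Fourier-Sparse Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldwasser, Rothblum, Shafer, and Yehudayoff showed that a verifier holding only random examples can agnostically learn $t$-sparse functions on $\{0,1\}^n$ with the help of an untrusted prover that makes membership queries. Their verifier takes $\mathrm{poly}(n,t,1/\varepsilon)$ examples, and Gur et al. reduced this to $\mathrm{poly}(t/\varepsilon)$. We determine the number of examples up to a universal constant. If the output must be $s$-sparse, where $t\le s\le\infty$, it is

$$\Theta\left(\min\left\{\frac1{\gamma\varepsilon},\ \sqrt{\frac t{\gamma\varepsilon}}\right\}\log\frac1\delta\right),\qquad \gamma=\max\left\{\varepsilon,\ 1-\frac ts\right\}.$$

In particular, it is bounded independently of both $n$ and $t$. The upper bound is attained by a doubly-efficient protocol with two messages. The lower bound holds for any amount of interaction and computation.

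The same method gives a sample-optimal interactive Goldreich-Levin protocol, and verifies decision trees and $k$-juntas from $O(\log(1/\delta)/\varepsilon)$ examples. The previous doubly-efficient protocol for juntas used $2^k\,\mathrm{poly}(k/\varepsilon)$.

> *Nullius in verba.*
>
> Motto of the Royal Society

## 1 Introduction

A client who outsources a learning task needs some trusted data with which to check the result. Delegation is most attractive when the amount of trusted data stays fixed as the model grows. PAC verification, introduced by Goldwasser, Rothblum, Shafer, and Yehudayoff (2020), is a framework for asking when this is possible.

A central example in their paper is the class of functions with at most $t$ non-zero Fourier coefficients. This class is easy to learn with membership queries, and is believed to be hard to learn from random examples. Their Lemma 2.5 shows that $\mathrm{poly}(n,t,1/\varepsilon)$ random examples suffice for verification, with an output that has polynomially many coefficients. Gur et al. (2024) removed the dependence on $n$, leaving a polynomial dependence on $t$.

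**Question 1 (The cost of verification).** *How many examples does the verifier need? Must this number grow with the size of the model?*

The client may also want a model that really has $t$ coefficients.

**Question 2 (The cost of properness).** *Does a $t$-sparse output require more examples? If so, how many additional coefficients remove the extra cost?*

We answer both questions up to constant factors.

### 1.1 The Setting

Let $\mathcal X=\mathbb F_2^n$, and let $f:\mathcal X\to\{\pm1\}$ be arbitrary. The verifier $V$ has private coins and $m$ private examples $(x_i,f(x_i))$, where the $x_i$ are independent and uniform. The honest prover $P$ has query access to $f$. The loss of $h:\mathcal X\to\mathbb R$ is $L_f(h)=\mathbb E_x[(f(x)-h(x))^2]$. Let $\mathcal H_t$ be the class of real-valued $t$-sparse functions, and let $L_f(\mathcal H_t)=\min_{h\in\mathcal H_t}L_f(h)$. This is the setting of Goldwasser et al. (2020, Section 2).

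**Definition 1.1.** *A task specifies a set of correct outputs for each $f$. A proof system $(V,P)$ solves the task with error $\delta$ if the following hold for every $f$.*

- ***Completeness.*** *With $P$, the verifier produces a correct output with probability at least $1-\delta$.*
- ***Soundness.*** *With any prover, even an unbounded one that knows $f$, the verifier rejects or produces a correct output with probability at least $1-\delta$.*

*In $(t,s,\varepsilon)$-verification, $h$ is correct if it is $s$-sparse and $L_f(h)\le L_f(\mathcal H_t)+\varepsilon$.*

The case $s=\infty$ is 1-PAC verification of $\mathcal H_t$, and $s=t$ is proper 1-PAC verification.

**Notation 1.2.** *Throughout, $\varepsilon,\delta\in(0,\frac1{16}]$ and $1\le t\le s\le\infty$, with $t$ finite. We write*

$$\gamma=\max\left\{\varepsilon,1-\frac ts\right\},\qquad m^*=\min\left\{\frac1{\gamma\varepsilon},\sqrt{\frac t{\gamma\varepsilon}}\right\}\log\frac1\delta .$$

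### 1.2 Overview of Results

**Main Theorem (Informal version of Theorems 3.1 and 4.1).** *The verifier's sample complexity for $(t,s,\varepsilon)$-verification is $\Theta(m^*)$. It is achieved with two messages, with both parties running in polynomial time.*

So $O(\log(1/\delta)/\varepsilon)$ examples suffice for every $t$ if the output may have $2t$ coefficients, and allowing more coefficients saves only a constant factor. For large $t$, properness costs a further factor of $1/\varepsilon$.

The table compares doubly-efficient protocols at constant $\delta$. The two $\mathrm{poly}(t/\varepsilon)$ entries follow from the protocol of Gur et al. for finding the $t$ largest coefficients.

| Task | Goldwasser et al. | Gur et al. | This paper |
|---|---|---|---|
| $\theta$-heavy coefficients | $\tilde O(n/\theta)$ | $\mathrm{poly}(1/\theta)$ | $\Theta(1/\theta)$ |
| $t$-sparse, improper | $\mathrm{poly}(n,t,1/\varepsilon)$ | $\mathrm{poly}(t/\varepsilon)$ | $\Theta(\min\{1/\varepsilon,\sqrt{t/\varepsilon}\})$ |
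| $t$-sparse, proper | – | $\mathrm{poly}(t/\varepsilon)$ | $\Theta(\min\{1/\varepsilon^2,\sqrt t/\varepsilon\})$ |
| $k$-juntas, 0-1 loss | – | $2^k\,\mathrm{poly}(k/\varepsilon)$ | $O(1/\varepsilon)$ |
| Decision trees, 0-1 loss | – | – | $O(1/\varepsilon)$ |

The upper bounds rest on separating two kinds of error: the fraction $\eta$ of labels about which the prover can lie, and the resolution $\tau$ of the spectrum. Only the first costs examples.

**Lemma (Informal version of Lemma 2.1).** *With $O(\log(1/\delta)/\eta)$ examples, the verifier can obtain all Fourier coefficients of some bounded function $f'$ with $\|f-f'\|_1\le\eta$, to any desired accuracy $\tau$.*

*Proof idea.* The prover proposes an approximation $g$ and lists the values of $f$ on many random affine subspaces. A few of the listed points are the verifier's examples. The verifier checks those points, and checks that on most subspaces the listed values minus $g$ have no large Fourier coefficient. If the prover can pass with few lies, let $f'(x)$ be its average answer at $x$. Then $f'$ is bounded and close to $f$. Each coefficient of $f'-g$ is, up to a small error, an average of quantities that the verifier has checked. ■

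*Proof idea for the Main Theorem.* The difference $f-f'$ has Fourier weight at most $\min\{s\eta^2,2\eta\}$ on any $s$ characters. Keeping the $s$ largest coefficients tolerates a perturbation of weight about $\gamma\varepsilon$. Equating the two gives the upper bound. For the lower bound, we take a function with many coefficients of equal magnitude, and break the tie in two opposite ways by changing very few labels. ■

### 1.3 Related Works

**Verifying Fourier spectra.** Hiding examples inside random subspaces that the prover must label is the idea of Goldwasser et al. (2020). Gur et al. (2024), the closest later work, developed it into a general reduction from queries to examples. They estimate large coefficients using fourth moments and the random hashing of Gopalan et al. (2011), and we use both tools in the completeness proof. Their reduction pays in examples for the number of simulated queries, whereas our verifier needs only to bound the fraction of false answers. Caro et al. (2024) study Fourier-sparse verification with quantum provers.

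**Spot-checking labels.** Gur et al. (2024, Section 7) verify arbitrary boolean classes under the 0-1 loss from $O(1/\varepsilon)$ labeled examples, with a computationally unbounded honest prover. Theorem 4.1 shows that this rate fails for proper verification under the square loss. Couteau, Melissaris, and Paris (2026) verify the mean of a boolean function with $O(1/\varepsilon)$ spot checks of pairwise independent positions. They also report concurrent work on verification with noisy labels, a setting not treated here.

**Unknown marginals.** Mutreja and Shafer (2023) and Bun, Desai, and Ferreira Pinto (2026) study distribution-free verification, where the sample complexity must grow with the VC dimension.

**Other borrowed ideas.** Assembling a global function from tables on subspaces is standard in low-degree testing (Rubinfeld & Sudan, 1996). The benefit of keeping extra coefficients is known in sparse recovery (Price & Woodruff, 2011), and Claim 3.2 is a hard-thresholding inequality in the spirit of Jain, Tewari, and Kar (2014). Decision trees were agnostically learned with queries by Gopalan, Kalai, and Klivans (2008). Our prover for them uses the boosting of Trevisan, Tulsiani, and Vadhan (2009) and Feldman (2010), and its certificate is a form of calibrated multiaccuracy (Gopalan et al., 2023).

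### 1.4 Preliminaries

Inner products and norms of functions are taken with respect to the uniform distribution on their domain. Norms of coefficient vectors are unnormalized. We write $\chi_\alpha(x)=(-1)^{\alpha\cdot x}$ and $\hat u(\alpha)=\langle u,\chi_\alpha\rangle$. Logarithms are in base 2, and $\mathrm{sign}(0)=1$. Accuracy parameters passed to subroutines may be rounded down to powers of 2, which affects only constants.

**Theorem 1.3** (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993; see O'Donnell, 2014, Section 3.5). *Given query access to $u:\mathcal X\to[-1,1]$, one can find, with probability at least $1-\delta$, a set $\mathcal L$ such that*

$$\{\alpha:|\hat u(\alpha)|\ge\tau\}\subseteq\mathcal L\subseteq\{\alpha:|\hat u(\alpha)|\ge\tau/2\}.$$

*This takes $\tilde O(n\tau^{-6}\log\frac1\delta)$ queries and time $\mathrm{poly}(n,\frac1\tau,\log\frac1\delta)$.*

**Definition 1.4.** *Let $Z=\mathbb F_2^d$ and $B=2^d$. A block is an affine map $A:Z\to\mathcal X$, $A(z)=a+Mz$, not necessarily injective. In a random block, $a$ and $M$ are independent and uniform.*

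Any three distinct points of $Z$ are affinely independent, which gives the following.

**Fact 1.5.** *The values of a random block are uniform and 3-wise independent. Hence for every $\psi:\mathcal X\to\mathbb R$, the average $\mathbb E_z[\psi(A(z))]$ has mean $\mathbb E[\psi]$ and variance at most $\|\psi\|_2^2/B$.*

### 1.5 Organization of this Paper

Section 2 presents the basic protocol, and Section 3 applies it to learning. Section 4 proves the lower bounds. Appendix A extends the upper bound of the Main Theorem to all finite abelian groups.

## 2 A Sample-Optimal Interactive Goldreich-Levin Protocol

Throughout this section, $0<\tau\le\eta\le1$.

**Lemma 2.1.** *Consider the task of outputting a $4\tau^{-2}$-sparse function $g$ for which there exists $f':\mathcal X\to[-1,1]$ with*

$$\|f-f'\|_1\le\eta\qquad\text{and}\qquad\|\hat f'-\hat g\|_\infty\le3\tau .\tag{1}$$

*A two-message proof system solves this task with error $\delta$. The verifier uses $O(\frac1\eta\log\frac1\delta)$ examples, the prover makes $\tilde O(n\tau^{-6}\log\frac1\delta)$ queries, and both run in time $\mathrm{poly}(n,\frac1\tau,\log\frac1\delta)$.*

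**Corollary 2.2.** *For $\theta\in(0,\frac12]$, the verifier can use $O(\frac1\theta\log\frac1\delta)$ examples to obtain a list that contains every $\alpha$ with $|\hat f(\alpha)|\ge\theta$ and no $\alpha$ with $|\hat f(\alpha)|<\theta/2$.*

*Proof.* Take $\eta=\theta/8$ and $\tau=\theta/24$. By (1), $\|\hat f-\hat g\|_\infty\le\theta/4$. Output $\{\alpha:|\hat g(\alpha)|\ge3\theta/4\}$. ■

### 2.1 The Certification Protocol

We prove a slightly more general statement, which allows one test function $\phi$ besides the characters. It is needed only in Section 3.2. For functions $r,\phi$ on $\mathcal X$ or on $Z$, write

$$\|r\|_\phi=\max\{\|\hat r\|_\infty,\ |\langle r,\phi\rangle|\}.$$

**Definition 2.3.** *A proposal is a pair $(g,\phi)$, where $\phi:\mathcal X\to\{\pm1\}$ and $g:\mathcal X\to\mathbb R$ satisfies $\|g\|_2\le2$ and $\|g\|_\infty\le4/\tau$. It is plausible if some $f':\mathcal X\to[-1,1]$ satisfies $\|f-f'\|_1\le\eta$ and $\|f'-g\|_\phi\le3\tau$.*

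*Given a proposal, a table $y:Z\to\{\pm1\}$ fits a block $A$ if $\|y-g\circ A\|_{\phi\circ A}\le2\tau$.*

Let $\mathcal G$ be a family of proposals described by $\ell$-bit strings. Assume that valid descriptions can be recognized and evaluated in time $\mathrm{poly}(n,\ell)$.

---

**Protocol 1** $\mathrm{Certify}(\mathcal G,\eta,\tau,\delta)$

Let $B=2^d$ be the least power of 2 with $B\ge512/\tau^4$, and set

$$m=\left\lceil\frac{16\ln(2/\delta)}\eta\right\rceil,\qquad q=\left\lceil\frac{32(\ell+\ln(2/\delta))}m\right\rceil,\qquad N=mq.$$

1. For each example $x_i$, $V$ privately draws uniform $j_i\in[q]$ and $z_i\in Z$ and a uniform matrix $M_i$, and sets $A_{ij_i}(z)=x_i+M_i(z+z_i)$. For $j\in[q]\setminus\{j_i\}$ it draws an independent random block $A_{ij}$. It sends all $N$ blocks, each written as a pair $(a,M)$.
2. $P$ sends a proposal $(g,\phi)\in\mathcal G$ and tables $y_{ij}:Z\to\{\pm1\}$. The honest tables are $y_{ij}=f\circ A_{ij}$.
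3. $V$ accepts if the message is well formed and both of the following hold:
   - (a) $y_{ij_i}(z_i)=f(x_i)$ for all $i\in[m]$.
   - (b) At least $N/2$ of the tables fit their blocks.

---

**Lemma 2.4.** *Protocol 1 has the following properties.*

- ***Completeness.*** *If the proposal is chosen independently of the blocks, $\|f-g\|_\phi\le\tau$, and the tables are honest, then $V$ accepts with probability at least $1-\delta$.*
- ***Soundness.*** *For every prover, $V$ accepts an implausible proposal with probability at most $\delta$.*
- ***Double efficiency.*** *The honest tables take $NB$ queries. Producing and checking them takes time $\mathrm{poly}(n,\ell,\frac1\tau,\log\frac1\delta)$.*

The proof uses two claims about a single block. The first says that honest tables usually fit.

**Claim 2.5.** *If a proposal satisfies $\|f-g\|_\phi\le\tau$, then $f\circ A$ fits a random block $A$ with probability at least $\frac34$.*

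*Proof.* Let $r=f-g$. Then $\|r\|_2\le3$ and $\|r\|_\infty\le5/\tau$, so $\|r\|_4^4\le225/\tau^2$. For $A(z)=a+Mz$, the Fourier coefficients of $r\circ A$ are

$$c_\beta=\sum_{\alpha:\,M^{\mathsf T}\alpha=\beta}\hat r(\alpha)\chi_\alpha(a).$$

Let $W_\beta$ and $Q_\beta$ be the sums of $\hat r(\alpha)^2$ and of $\hat r(\alpha)^4$ over the same set of $\alpha$. For fixed $M$ we have $\mathbb E_a[c_\beta^2]=W_\beta$. Also, $Q_\beta\le\min\{W_\beta^2,\tau^2W_\beta\}$. Therefore

$$\Phi=\sum_\beta\left[(c_\beta^2-W_\beta)^2+(W_\beta^2-Q_\beta)\right]$$

is a sum of non-negative terms, and $\mathbb E[\Phi]=\mathbb E\big[\sum_\beta c_\beta^4\big]-\sum_\alpha\hat r(\alpha)^4$.

To bound this expectation, use the identity

$$\sum_\beta c_\beta^4=\mathbb E_{z_1,z_2,z_3}\big[r(A(z_1))\,r(A(z_2))\,r(A(z_3))\,r(A(z_1)+A(z_2)+A(z_3))\big].$$

Fix $z_1,z_2,z_3$ and average over $A$ using Fact 1.5. The result is $\sum_\alpha\hat r(\alpha)^4$ if the three points are distinct, $\|r\|_2^4$ if exactly two coincide, and $\|r\|_4^4$ if all coincide. Hence

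$$\mathbb E[\Phi]\le\frac{3\|r\|_2^4}B+\frac{\|r\|_4^4}{B^2}\le\frac{243}B+\frac{225}{\tau^2B^2}\le\frac{256}B\le\frac{\tau^4}2 .$$

By Markov's inequality, $\Phi\le4\tau^4$ with probability at least $\frac78$.

If $W_\beta\ge\tau^2$, then $(W_\beta-\tau^2)^2\le W_\beta^2-\tau^2W_\beta\le W_\beta^2-Q_\beta$. So in all cases $W_\beta\le\tau^2+(W_\beta^2-Q_\beta)^{1/2}$. When $\Phi\le4\tau^4$, every $\beta$ therefore satisfies

$$c_\beta^2\le\tau^2+|c_\beta^2-W_\beta|+(W_\beta^2-Q_\beta)^{1/2}\le\tau^2+\sqrt{2\Phi}\le4\tau^2 .$$

Finally, Fact 1.5 applied to $r\phi$ and Chebyshev's inequality show that $|\langle r\circ A,\phi\circ A\rangle|>2\tau$ with probability at most $9/(B\tau^2)\le\frac18$. ■

The second claim says that an implausible proposal forces the prover to lie often. Call a block $A$ *cheap* for a proposal if some table fits $A$ and differs from $f\circ A$ on at most an $\frac\eta4$-fraction of $Z$.

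**Claim 2.6.** *If a random block is cheap for $(g,\phi)$ with probability at least $\frac18$, then $(g,\phi)$ is plausible.*

*Proof.* For each cheap $A$, fix a table $y_A$ that witnesses this. Let $\mathbb E^*$ and $\mathbb P^*$ refer to a random block $A$ conditioned on being cheap, together with an independent uniform $z\in Z$. Define

$$w(x)=2^n\,\mathbb P^*[A(z)=x],\qquad f'(x)=\mathbb E^*[y_A(z)\mid A(z)=x],$$

with $f'(x)=f(x)$ when $w(x)=0$. Then $f'$ takes values in $[-1,1]$.

We first show that $w$ is close to 1. Conditioning on an event of probability at least $\frac18$ multiplies a second moment by at most 8. So for every $\psi:\mathcal X\to\mathbb R$, the Cauchy-Schwarz inequality and Fact 1.5 give

$$|\langle w,\psi\rangle-\mathbb E[\psi]|=\Big|\mathbb E^*_A\big[\mathbb E_z[\psi(A(z))]-\mathbb E[\psi]\big]\Big|\le\sqrt{\frac8B}\,\|\psi\|_2\le\frac\tau8\|\psi\|_2 .\tag{2}$$

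Because $f$ is boolean and $|f'|\le1$, we have $|f-f'|=1-ff'$. Thus

$$\langle w,|f-f'|\rangle=\mathbb E^*[1-f(A(z))\,y_A(z)]=2\,\mathbb P^*[y_A(z)\ne f(A(z))]\le\frac\eta2 .$$

Applying (2) to $\psi=|f-f'|$ yields $\|f-f'\|_1\le\frac\eta2+\frac\tau4\le\eta$.

Now let $\chi$ be a character of $\mathcal X$, or the function $\phi$. In the first case, $\chi\circ A$ is a character of $Z$ up to sign. Since $y_A$ fits $A$, in both cases

$$|\langle w,(f'-g)\chi\rangle|=\big|\mathbb E^*_A[\langle y_A-g\circ A,\ \chi\circ A\rangle]\big|\le2\tau .$$

The function $\psi=(f'-g)\chi$ has $\|\psi\|_2\le3$, so (2) gives $|\langle f'-g,\chi\rangle|\le3\tau$. ■

*Proof of Lemma 2.4.* Each $x_i$ is uniform, so for any fixed positions $(j_i,z_i)_{i\in[m]}$ the $N$ blocks are independent random blocks. In particular, the positions are independent of the verifier's message.

For completeness, check (a) always passes. By Claim 2.5 and Hoeffding's inequality, check (b) fails with probability at most $e^{-N/8}\le\delta$.

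For soundness, we may assume that the prover is deterministic. Let $E$ be the event that every implausible proposal in $\mathcal G$ has at most $N/4$ cheap blocks among the $A_{ij}$. By Claim 2.6, Hoeffding's inequality and a union bound,

$$\mathbb P[\neg E]\le2^\ell e^{-N/32}\le\delta/2 .$$

Fix blocks for which $E$ holds. This fixes the prover's reply. Suppose that its proposal is implausible and that check (b) passes. Then at least $N/4$ tables fit blocks that are not cheap, and each of these is wrong in more than an $\frac\eta4$-fraction of its entries. Let $\eta_i$ be the fraction of wrong entries in $y_{i1},\dots,y_{iq}$. Then $\sum_i\eta_i\ge m\eta/16$. The positions are still independent and uniform, so check (a) passes with probability

$$\prod_{i=1}^m(1-\eta_i)\le e^{-m\eta/16}\le\delta/2 .$$

For efficiency, deciding whether a table fits takes $B$ evaluations of the proposal and one Fourier transform of length $B$. ■

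### 2.2 Proof of Lemma 2.1

Let $\mathcal G$ consist of the pairs $(g,1)$ in which $g$ is $4\tau^{-2}$-sparse, has coefficients in $\frac\tau4\mathbb Z$, and satisfies $\|g\|_2\le2$. By Cauchy-Schwarz, $\|g\|_\infty\le4/\tau$, so these are proposals. We can take $\ell=O(\tau^{-2}(n+\log\frac1\tau))$. For this family, plausibility is exactly (1). The verifier runs $\mathrm{Certify}(\mathcal G,\eta,\tau,\delta/2)$ and outputs $g$ if it accepts, so soundness follows from Lemma 2.4.

The honest prover computes the list $\mathcal L$ of Theorem 1.3 for $f$. It estimates each coefficient in $\mathcal L$ to within $\tau/4$ by sampling, and rounds the estimate to $\frac\tau4\mathbb Z$. These values, with zeros outside $\mathcal L$, define $\hat g$. The total failure probability of these steps is set to $\delta/2$.

When they succeed, $|\mathcal L|\le4\tau^{-2}$ by Parseval's identity, and for all $\alpha$,

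$$|\hat f(\alpha)-\hat g(\alpha)|\le\min\{\tau,|\hat f(\alpha)|\}.$$

Hence $\|f-g\|_2\le1$, so $(g,1)\in\mathcal G$, and the completeness condition of Lemma 2.4 holds. The complexity bounds follow from Theorem 1.3 and $NB=\tilde O(n\tau^{-6}\log\frac1\delta)$. ■

## 3 Efficient Verification from Few Examples

### 3.1 Fourier-Sparse Functions

**Theorem 3.1.** *For every $n$, a two-message proof system solves $(t,s,\varepsilon)$-verification with error $\delta$ using $O(m^*)$ examples. The prover makes $\tilde O\big(n(t/(\gamma\varepsilon))^3\log\frac1\delta\big)$ queries, and both parties run in time $\mathrm{poly}(n,t,\frac1\varepsilon,\log\frac1\delta)$.*

If $s>2t$, we replace $s$ by $2t$. This only strengthens the requirement, and changes $\gamma$ by a factor of at most 2. So assume $s\le2t$.

---

**Protocol 2** $\mathrm{VerifySparse}(t,s,\varepsilon,\delta)$

1. Set $\rho=\dfrac{\sqrt{\gamma\varepsilon}}9$, $\ \tau=\dfrac\rho{6\sqrt s}$, and $\eta=\max\left\{\dfrac{\rho^2}8,\dfrac\rho{2\sqrt s}\right\}$.
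2. Run the protocol of Lemma 2.1, and reject if it rejects. Let $g$ be its output.
3. Output the function $h$ that keeps the $s$ coefficients of $g$ of largest magnitude.

---

For a vector $v$ and a set $R$ of indices, $v_R$ denotes the restriction of $v$ to $R$.

**Claim 3.2.** *If $\|(\hat g-\hat f)_R\|_2\le\rho$ whenever $|R|\le s$, then $L_f(h)\le L_f(\mathcal H_t)+\varepsilon$.*

*Proof.* If $s\ge2^n$, then $h=g$ and $L_f(h)\le\rho^2\le\varepsilon$. Otherwise, let $S$ index the $s$ largest coefficients of $g$, and let $S^*$ index the $t$ largest coefficients of $f$, counting zeros if necessary. Put $I=S^*\setminus S$ and $J=S\setminus S^*$. By Parseval's identity,

$$L_f(h)-L_f(\mathcal H_t)=\|(\hat g-\hat f)_S\|_2^2+\|\hat f_I\|_2^2-\|\hat f_J\|_2^2 .$$

We have $|J|=|I|+s-t$ and $|I|\le t$, so $|I|\le\frac ts|J|$. Each coefficient of $g$ in $J$ is at least as large in magnitude as each one in $I$. Therefore $\|\hat g_I\|_2\le\sqrt{t/s}\,\|\hat g_J\|_2$.

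Let $v=\|\hat f_J\|_2\le1$. The triangle inequality on $I$ and on $J$ gives $\|\hat f_I\|_2\le\sqrt{t/s}\,v+2\rho$. Thus

$$L_f(h)-L_f(\mathcal H_t)\le5\rho^2+4\rho v-\left(1-\frac ts\right)v^2 .$$

If $\gamma=\varepsilon$, this is at most $9\rho=\varepsilon$. If $\gamma=1-t/s$, maximizing over $v$ bounds it by $5\rho^2+4\rho^2/\gamma\le\varepsilon$. ■

*Proof of Theorem 3.1.* Note that $\tau\le\eta\le1$. Suppose $g$ satisfies (1). Then $\|\hat f-\hat f'\|_\infty\le\eta$. Since $|f-f'|\le2$ pointwise, also $\|f-f'\|_2^2\le2\eta$. So for $|R|\le s$,

$$\|(\hat g-\hat f)_R\|_2\le\min\{\eta\sqrt s,\sqrt{2\eta}\}+3\tau\sqrt s\le\frac\rho2+\frac\rho2 .$$

By Claim 3.2, $h$ is correct. Completeness and soundness are therefore inherited from Lemma 2.1. The complexity bounds hold because $\frac1\eta\log\frac1\delta=O(m^*)$ and $\tau^{-2}=O(t/(\gamma\varepsilon))$. ■

### 3.2 Decision Trees and Juntas

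We now turn to the 0-1 loss of a boolean function, $\mathrm{err}_f(h)=\mathbb P_x[h(x)\ne f(x)]=\frac12(1-\langle f,h\rangle)$. A decision tree $c$ with $\Lambda$ leaves has $\|\hat c\|_1\le\Lambda$ (Kushilevitz & Mansour, 1993). A $k$-junta has $\|\hat c\|_1\le2^{k/2}$ by Cauchy-Schwarz.

**Theorem 3.3.** *Let $\mathcal C$ be a class of functions $c:\mathcal X\to\{\pm1\}$ with $\|\hat c\|_1\le\Lambda$. Consider the task of outputting a circuit $h:\mathcal X\to\{\pm1\}$ with $\mathrm{err}_f(h)\le\min_{c\in\mathcal C}\mathrm{err}_f(c)+\varepsilon$. A two-message proof system solves this task with error $\delta$ using $O(\frac1\varepsilon\log\frac1\delta)$ examples. Both parties run in time $\mathrm{poly}(n,\Lambda,\frac1\varepsilon,\log\frac1\delta)$.*

*Proof.* Note that $\Lambda\ge1$. Set $\eta=\varepsilon/2$ and $\tau=\varepsilon/(6\Lambda)$. An *update* of $p:\mathcal X\to[-1,1]$ adds $\frac\tau2\psi$, where $\psi$ is $\pm\chi_\alpha$ or $\pm\mathrm{sign}(p)$, and then clips the values to $[-1,1]$. Let $\mathcal G$ consist of the pairs $(p,\mathrm{sign}(p))$ in which $p$ is obtained from 0 by at most $4/\tau^2$ updates. These proposals have $O(n/\tau^2)$-bit descriptions and can be evaluated efficiently. The verifier runs $\mathrm{Certify}(\mathcal G,\eta,\tau,\delta/2)$ and, if it accepts, outputs $h=\mathrm{sign}(p)$.

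- **Soundness.** Suppose $(p,h)$ is plausible. Since $\langle p,c\rangle\le\|p\|_1=\langle p,h\rangle$, every $c\in\mathcal C$ satisfies
$$\langle f,c\rangle\le\langle p,c\rangle+\eta+3\tau\Lambda\le\langle p,h\rangle+\eta+3\tau\Lambda\le\langle f,h\rangle+2\eta+3\tau(\Lambda+1)\le\langle f,h\rangle+2\varepsilon .$$
So $h$ is correct.

- **Completeness.** The prover starts from $p=0$ and repeats the following step. It applies Theorem 1.3 to $(f-p)/2$ with threshold $\tau/2$. It estimates $\langle f-p,\psi\rangle$ to within $\tau/4$ for $\psi=\pm\mathrm{sign}(p)$ and for all $\psi=\pm\chi_\alpha$ with $\alpha$ in the list. If some estimate is at least $3\tau/4$, it updates $p$ with that $\psi$. Otherwise it stops.

  Suppose all subroutines succeed. In each update $\langle f-p,\psi\rangle\ge\tau/2$, and clipping cannot increase the distance to $f$. So $\|f-p\|_2^2$, which starts at 1, drops by at least $\tau^2/4$. Hence there are at most $4/\tau^2$ updates, and the total failure probability can be set to $\delta/2$. On stopping, $\|f-p\|_h\le\tau$. The proposal is then plausible, with $f'=f$, and Lemma 2.4 applies. ■

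**Remark 3.4.** *The same number of examples suffices for a proper output. Run Lemma 2.1 with these $\eta$ and $\tau$, and output the $c\in\mathcal C$ that maximizes $\langle g,c\rangle$. This is correct because (1) gives $|\langle f-g,c\rangle|\le\varepsilon$ for all $c\in\mathcal C$. The best junta on a set $J$ of variables is $\mathrm{sign}(\mathbb E[g\mid x_J])$, so for $k$-juntas the maximization takes time $\binom nk\mathrm{poly}(n,2^k,1/\varepsilon)$.*

## 4 Matching Lower Bounds

**Theorem 4.1.** *There are universal constants $c_0,c_1>0$ such that the following holds whenever $n\ge c_0(\log\frac t\varepsilon+\log\log\frac1\delta)$. In any proof system that solves $(t,s,\varepsilon)$-verification with error $\delta$, the verifier uses at least $c_1m^*$ examples. This holds regardless of the running times, the communication, and the number of prover queries.*

In each argument below, the cheating prover follows the honest strategy for a different target function.

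### 4.1 Warm-Up: Two Nearby Functions

**Claim 4.2.** *Suppose $f_0$ and $f_1$ differ on at most an $\eta$-fraction of $\mathcal X$, where $\eta\le\frac12$, and no output is correct for both. Then solving the task with error $\delta$ requires $m\ge\frac1{2\eta}\ln\frac1{2\delta}$ examples.*

*Proof.* Run the honest protocol on $f_0$. With probability at least $(1-\eta)^m-\delta$, the output is correct for $f_0$ and the two functions agree on all the examples. With the same prover, coins and sample points, the verifier gives the same output when the target is $f_1$, and there it is incorrect. Hence $e^{-2\eta m}\le(1-\eta)^m\le2\delta$. ■

**Remark 4.3.** *Let $f_0=1$, and let $f_1$ equal $-1$ exactly on a subcube of codimension $j\le n$. Taking $2^{-j}\in[\theta/2,\theta)$ gives a character with $\hat f_0(\alpha)=0$ and $|\hat f_1(\alpha)|\ge\theta$, so Corollary 2.2 is optimal. Taking $2^{-j}\in(2\varepsilon,4\varepsilon]$ shows that Theorem 3.3 is optimal for juntas with $k\ge\log\frac1\varepsilon$, and for trees with at least $\log\frac1\varepsilon$ leaves.*

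### 4.2 A Lower Bound for Arbitrary Outputs

When the output is unrestricted, we perturb the labels at random so that it cannot be tailored to the perturbation.

**Claim 4.4.** *Under the assumptions of Theorem 4.1, $m=\Omega\big(\min\{1/\varepsilon,\sqrt{t/\varepsilon}\}\log\frac1\delta\big)$, even when $s=\infty$.*

*Proof.* We may assume $m\le\frac1\varepsilon\log\frac1\delta$, and hence $2^n\ge2(m+1)/\varepsilon$. Let $T$ be the largest power of 2 with $T\le\min\{t,1/(16\varepsilon)\}$. Let $C$ be a subcube of measure $1/T$, and set

$$p=2\sqrt{\varepsilon T}\le\tfrac12,\qquad u=1-2p\,\mathbb 1_C .$$

Then $u\in\mathcal H_t$ and $\|1-u\|_2=4\sqrt\varepsilon$. Let $F$ be a random boolean function with independent values and $\mathbb E[F(x)]=u(x)$.

Independently of $F$, run the honest protocol on the constant function 1. By completeness and Markov's inequality, with probability at least $\frac14$ both of the following occur: the output is some $h$ with $\|h-1\|_2\le\sqrt\varepsilon$, and at most $2m/T$ sample points lie in $C$. Fix such a run, and let $E$ be the event that $F=1$ on all its sample points. Then

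$$\mathbb P[E]\ge(1-p)^{2m/T}\ge e^{-8m\sqrt{\varepsilon/T}} .$$

When $E$ occurs, the run is also an execution with target $F$ and a cheating prover.

Let $v=h-u$, so that $\|v\|_2\ge3\sqrt\varepsilon$, and consider $\langle F-u,v\rangle$ conditioned on $E$. Only sample points contribute to its mean, and $|F-u|\le1$ at those points. By Cauchy-Schwarz, the squared mean is at most $m2^{-n}\|v\|_2^2$. The other values of $F$ remain independent, so the variance is at most $2^{-n}\|v\|_2^2$. The second moment is thus at most $\varepsilon\|v\|_2^2/2$. So with conditional probability at least $\frac12$ we have $|\langle F-u,v\rangle|\le\sqrt\varepsilon\|v\|_2$, and then

$$L_F(h)-L_F(u)=\|v\|_2^2-2\langle F-u,v\rangle\ge\|v\|_2\big(\|v\|_2-2\sqrt\varepsilon\big)\ge3\varepsilon .$$

In this case $h$ is incorrect for $F$. Averaging the soundness condition over $F$ gives $\delta\ge\frac18e^{-8m\sqrt{\varepsilon/T}}$, that is, $m\ge\frac18\sqrt{T/\varepsilon}\,\ln\frac1{8\delta}$. The claim follows because $T\ge\frac12\min\{t,1/(16\varepsilon)\}$ and $\delta\le\frac1{16}$. ■

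### 4.3 A Lower Bound for Nearly Proper Outputs

**Claim 4.5.** *Let $n$ be as in Theorem 4.1, and suppose $\gamma\le2^{-8}$. There are boolean functions $f_+$ and $f_-$ with no common correct output, whose fraction of disagreements is at most $\frac14$ and is $O\big(\max\{\gamma\varepsilon,\sqrt{\gamma\varepsilon/t}\}\big)$.*

We first check that this claim finishes the lower bound.

*Proof of Theorem 4.1.* If $\gamma>2^{-8}$, the bound in Claim 4.4 is already $\Omega(m^*)$. Otherwise, apply Claim 4.2 to the functions of Claim 4.5. ■

*Proof of Claim 4.5.* The assumption gives $s\le2t$, $\ s-t\le2\gamma t$ and $\gamma\varepsilon\le2^{-16}$.

**The construction.** Let $D$ be the power of 4 in $[4t,16t)$. Let $T$ be the largest power of 4 with $T\le\min\{D,2^{-14}/(\gamma\varepsilon)\}$. Then

$$T\ge4\qquad\text{and}\qquad T\ge\min\{t,\ 2^{-16}/(\gamma\varepsilon)\}.\tag{3}$$

Let $b(x)=(-1)^{x_1x_2+x_3x_4+\cdots}$ be the inner product function on the first $\log D$ coordinates. Let $C$ be the subcube on which the first $\log T$ coordinates vanish. Define

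$$\kappa=\tfrac12\sqrt{\varepsilon/\gamma},\qquad a=64\sqrt{\gamma\varepsilon T},\qquad u_\pm=\kappa b\pm a\,b\,\mathbb 1_C .$$

Both $\kappa$ and $a$ are at most $\frac12$, so $u_\pm$ take values in $[-1,1]$.

**The spectra.** Only the $D$ characters on the first $\log D$ coordinates occur. On each of them, the coefficient of $\kappa b$ has magnitude $\sigma=\kappa/\sqrt D$. The function $b\mathbb 1_C$ is the product of a point indicator on $\log T$ coordinates and an inner product function on $\log(D/T)$ others. So each of the $D$ coefficients of $ab\mathbb 1_C$ has magnitude

$$\frac aT\sqrt{\frac TD}=\lambda\sigma,\qquad\text{where }\lambda=\frac a{\kappa\sqrt T}=128\gamma\le\frac12 .$$

Let $S_+$ be the set of characters on which the coefficients of $\kappa b$ and $ab\mathbb 1_C$ have the same sign, and $S_-$ the set on which they have opposite signs. By Plancherel's identity,

$$(|S_+|-|S_-|)\,\lambda\sigma^2=\langle\kappa b,\ ab\mathbb 1_C\rangle=\kappa a/T .$$

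Hence $|S_+|-|S_-|=D/\sqrt T\le D/2$, and both sets have size at least $D/4\ge t$. Choose $R_\pm\subseteq S_\pm$ of size $t$.

The coefficients of $u_+$ have magnitude $\sigma(1+\lambda)$ on $S_+$ and $\sigma(1-\lambda)$ on $S_-$. For $u_-$ the roles are reversed. Write $\mathrm W_R(u)=\sum_{\alpha\in R}\hat u(\alpha)^2$. For every $R$ with $|R|\le s$,

$$\begin{aligned}\sum_{\pm}\big(\mathrm W_{R_\pm}(u_\pm)-\mathrm W_R(u_\pm)\big)&\ge2\sigma^2\big(t(1+\lambda)^2-s(1+\lambda^2)\big)\\&=2\sigma^2\big(2t\lambda-(s-t)(1+\lambda^2)\big)\\&\ge2\sigma^2t(2\lambda-4\gamma)\ \ge\ 2\sigma^2t\lambda\ \ge\ \frac{\kappa^2\lambda}8=4\varepsilon .\end{aligned}\tag{4}$$

**Rounding.** For each $x$, draw an independent uniform $\omega_x\in[-1,1]$. Set $f_\pm(x)=1$ if $\omega_x\le u_\pm(x)$, and $f_\pm(x)=-1$ otherwise. Then $\mathbb E[f_\pm(x)]=u_\pm(x)$, and the two functions disagree at $x$ with probability $a\mathbb 1_C(x)$. With probability at least $\frac12$, their fraction of disagreements is at most

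$$2a/T=128\sqrt{\gamma\varepsilon/T}.$$

By (3), this satisfies both bounds in the claim.

Let $\zeta=\varepsilon/(12t)$. By Hoeffding's inequality and a union bound, $\|\hat f_\pm-\hat u_\pm\|_\infty\le\zeta$ for both signs, except with probability $2^{n+2}\exp(-2^n\zeta^2/2)$. This is less than $\frac12$ when $c_0$ is large enough. Fix an outcome with both properties.

**No common correct output.** Let $h$ be $s$-sparse, with Fourier support $R$. By Parseval's identity, $L_{f_\pm}(h)\ge1-\mathrm W_R(f_\pm)$ and $L_{f_\pm}(\mathcal H_t)\le1-\mathrm W_{R_\pm}(f_\pm)$. Replacing $u_\pm$ by $f_\pm$ in (4) changes at most $2t+2s\le6t$ squared coefficients, each by at most $2\zeta$. Therefore

$$\sum_\pm\big(L_{f_\pm}(h)-L_{f_\pm}(\mathcal H_t)\big)\ge4\varepsilon-12t\zeta=3\varepsilon ,$$

so $h$ is incorrect for at least one of the two functions. ■

### 4.4 Interaction Is Necessary

One message cannot give a sample complexity independent of $n$.

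**Claim 4.6.** *Suppose a proof system solves $(t,s,\varepsilon)$-verification with error $\delta$ using a single message, sent by the prover. If the honest prover makes at most $Q$ queries and $n(Q+n)\le2^{n-4}$, then $m>n-4$.*

*Proof.* Assume $m\le n-4$. Let $\pi$ be the honest message for a uniformly random target. Consider a reference experiment in which $V$ receives $\pi$ and $m$ uniform points with independent uniform labels.

The honest execution on a random target is within total variation distance $m(Q+m)/2^n\le\frac1{16}$ of this experiment, because distinct unqueried points have independent uniform labels. Now let the target be a random character $\chi_\alpha$, and let the prover send an independent copy of $\pi$. This execution is within distance $2^{m-n}\le\frac1{16}$ of the reference experiment, because linearly independent points have independent uniform labels. So here $V$ outputs some $h$ with probability at least $\frac{13}{16}$.

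Given the verifier's view, $\alpha$ is uniform over at least 16 values. Distinct characters are at distance $\sqrt2>2\sqrt\varepsilon$, so $h$ is correct for at most one of them. The output is therefore incorrect with probability at least $\frac34$, contradicting soundness. ■

## 5 Directions for Future Work

Our bounds settle the verifier's sample complexity, but the prover's query complexity and the communication are probably not optimal. Can verification from $O(m^*)$ examples cost the prover no more than learning does?

A second question concerns guarantees with multiplicative slack, such as $L_f(h)\le2L_f(\mathcal H_t)+\varepsilon$. The upper bound still applies, but the lower-bound proofs do not, and fewer examples may suffice.

Finally, the protocol hides examples by using the translation invariance of the uniform distribution. It would be interesting to know which other marginals admit doubly-efficient verification with a number of examples independent of the model size.

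## Appendix A: Finite Abelian Groups

Let $G$ be a finite abelian group, given as a product of cyclic groups, and let $f:G\to\{\pm1\}$. Hypotheses are now complex combinations of characters, with loss $\mathbb E|f-h|^2$. In this appendix, complex arithmetic and evaluation of characters have unit cost.

We use the fact that a list as in Theorem 1.3 can be found over $G$ in time $\mathrm{poly}(\log|G|,\frac1\tau,\log\frac1\delta)$. The algorithm of Akavia, Goldwasser, and Safra (2003; see also Akavia, 2008) finds a list containing all $\tau$-heavy characters in this time, and the light ones can be removed by sampling.

**Theorem A.1.** *Over $G$, a two-message proof system solves $(t,s,\varepsilon)$-verification with error $\delta$ using $O(m^*)$ examples. Both parties run in time $\mathrm{poly}(\log|G|,t,\frac1\varepsilon,\log\frac1\delta)$.*

*Proof.* Section 3.1 uses only (1), Parseval's identity and the triangle inequality. So it suffices to obtain a polynomially sparse $g$ satisfying (1). We make three changes to Section 2.

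*Proposals.* Take $\phi=1$, and let $g$ range over the $4\tau^{-4}$-sparse functions with coefficients in $\frac{\tau^2}4\mathbb Z[\mathrm i]$ and $\|g\|_2\le2$. The honest prover proceeds as in Section 2.2 with $\tau^2$ in place of $\tau$. Its residual $r=f-g$ satisfies $\|\hat r\|_\infty\le\tau^2$, $\ \|r\|_2\le1$ and $\|r\|_\infty\le5/\tau^2$.

*Blocks.* Let $K=\lceil25/\tau^4\rceil$, $\ Z=[K]^2$ and $B=K^2\ge512/\tau^4$. A random block is $A(i,j)=a_i+b_j$, with all $a_i,b_j\in G$ independent and uniform. Its values are pairwise independent. To plant an example $x$ at $z$, draw a random block and add $x-A(z)$ to every $a_i$. This shift is uniform and independent of the block, so the result is a random block independent of $z$.

*Fitting.* View $R=y-g\circ A$ as a $K\times K$ matrix, and say that $y$ fits $A$ if $K^{-4}\,\mathrm{tr}((RR^*)^2)\le16\tau^4$.

If $y$ fits, then $R$ has operator norm at most $2\tau K$. For each character $\chi$, the matrix $\chi\circ A$ has rank one and entries of modulus 1, so $|\langle R,\chi\circ A\rangle|\le2\tau$. This inequality, pairwise independence and $\|g\|_2\le2$ are all that the proof of Claim 2.6 requires.

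For the honest table, $K^{-4}\,\mathrm{tr}((RR^*)^2)$ is the average over $i,i',j,j'$ of

$$r(a_i+b_j)\,\overline{r(a_{i'}+b_j)}\,r(a_{i'}+b_{j'})\,\overline{r(a_i+b_{j'})}.$$

Separating the terms according to whether $i=i'$ and whether $j=j'$, its expectation is at most

$$\sum_\chi|\hat r(\chi)|^4+\frac{2\|r\|_2^4}K+\frac{\|r\|_4^4}{K^2}\le\tau^4+\frac2K+\frac{25}{\tau^4K^2}\le2\tau^4 .$$

By Markov's inequality, the honest table fits with probability at least $\frac78$. This replaces Claim 2.5. The completeness and soundness proofs of Lemma 2.4 then apply unchanged, and fitting is checked by matrix multiplication. ■
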